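# How Many Linear Classifiers Does an Approximate Equilibrium of the Adversarial Examples Game Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Meunier et al. proved that the adversarial examples game has approximate mixed Nash equilibria, and proposed to compute them with finite mixtures of classifiers. We study how large these mixtures must be in the worst case over data distributions, for binary classification with the 0/1 loss and all affine classifiers on $\mathbb R^d$. Against $\ell_p$ attacks with $2\le p\le\infty$, the best mixture of $L$ classifiers can miss the value of the game by order $\sqrt{d/L}$, when $d$ is large and $d\le L\le d^{O(1)}$. In each fixed dimension $d\ge2$ and for every norm, it can miss the value by order $L^{-(d+1)/(2d)}$. Both lower bounds match known sparsification bounds up to constant factors.

## 1 Introduction

A defender who draws a classifier at random can be harder to attack than one who commits to a single classifier [17]. Meunier, Scetbon, Pinot, Atif and Chevaleyre [14] showed that when both players randomize, the game has a value and admits $\delta$-approximate equilibria for every $\delta>0$. Their theorem allows arbitrary distributions over classifiers. Their algorithms handle mixtures of $L$ classifiers, with guarantees relative to the best weighting of those $L$. The gap between these two benchmarks is left unquantified.

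Sampling from a near-optimal mixture bounds this gap from above. One might hope to do much better, since a small mixture only needs a low risk and does not have to resemble an optimal mixture. We show that this hope already fails for linear classifiers under the usual attacks.

**Q1:** In high dimension, can a well-chosen mixture be much smaller than a sampled one?

**A1:** Not in the worst case. For $\ell_p$ attacks with $2\le p\le\infty$, a $\delta$-approximate equilibrium can require $\Omega(d/\delta^2)$ linear classifiers, which is the number that sampling uses. This holds for large $d$ and for $\delta$ between any fixed inverse power of $d$ and a small constant. Up to logarithmic factors, it holds down to $\delta=e^{-cd}$ (Theorem 1).

**Q2:** What is the exact rate when the dimension is fixed?

**A2:** For every $d\ge2$ and every norm, the worst-case number of linear classifiers is $\Theta(\delta^{-2d/(d+1)})$ as $\delta\to0$, with no logarithmic factor (Theorem 2).

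In both results the defender knows the data distribution, chooses the classifiers and their weights freely, and has unlimited computing power. Section 3 states the theorems and Section 4 gives the constructions. All proofs are in the supplementary material.

## 2 The Mixture Size Problem

### 2.1 A Motivating Example

Let $u\in\mathbb R^m$ be a unit vector. Put mass $1/2$ at $\frac43u$ with label $+1$, and mass $1/2$ at $-\frac43u$ with label $-1$. The attacker may move each point by Euclidean distance $1$. The classifier $x\mapsto u\cdot x$ has adversarial risk $0$.

Now take a second unit vector $u'$ with $u\cdot u'\le1/16$, and let $v=\frac23(u-u')$. Then
$$|v-\tfrac43u|=|v+\tfrac43u'|=\tfrac23|u+u'|<0.972. \tag{1}$$
Let $h(x)$ be the probability that a randomized classifier predicts $+1$ at $x$. By (1), its adversarial risk is at least $\frac12(1-h(v)+h(-v))$ on problem $u$, and at least $\frac12(1-h(-v)+h(v))$ on problem $u'$. It cannot beat a fair coin on both.

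So any advantage over a coin, however small, reveals order $m$ bits about a random $u$. We will place $M$ independent copies of this example at different sites. A linear classifier carries only order $m$ useful bits, so a mixture of $L\ll M$ of them has no advantage at most sites. A large mixture can have a small advantage at all sites at once.

### 2.2 General setting

Inputs lie in $(\mathbb R^d,\|\cdot\|)$ and labels in $\{-1,+1\}$. A linear classifier is an affine function $f_\theta(x)=w\cdot x-b$ with $\theta=(w,b)\in\mathbb R^{d+1}$. As in [14], the loss is $l(\theta,(x,y))=\mathbf 1[yf_\theta(x)\le0]$. A mixture is a Borel probability measure $\mu$ on $\mathbb R^{d+1}$. Its adversarial risk on a distribution $\mathbb P$ is
$$\mathcal R^\varepsilon(\mu)=\mathbb E_{(x,y)\sim\mathbb P}\sup_{\|x'-x\|\le\varepsilon}\mathbb E_{\theta\sim\mu}\,l(\theta,(x',y)).$$
Write $h_\mu(x)=\mu\{\theta:f_\theta(x)>0\}$. The expected loss at $(x,+1)$ equals $1-h_\mu(x)$. At $(x,-1)$ it is at least $h_\mu(x)$, with equality if ties have probability zero.

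Let $\mathcal V^\varepsilon_{rand}(\mathbb P)$ be the infimum of the risk over all mixtures, and $\mathcal V^\varepsilon_L(\mathbb P)$ the infimum over mixtures with at most $L$ atoms. We study
$$\Gamma(d,L)=\sup_{\mathbb P}\big[\mathcal V^\varepsilon_L(\mathbb P)-\mathcal V^\varepsilon_{rand}(\mathbb P)\big].$$
By rescaling, $\Gamma$ does not depend on $\varepsilon>0$.

By [14, Theorem 1], $\mu$ is the classifier's strategy in a $\delta$-approximate equilibrium exactly when $\mathcal R^\varepsilon(\mu)\le\mathcal V^\varepsilon_{rand}+\delta$. Let $L^*(d,\delta)$ be the least $L$ such that every $\mathbb P$ admits such a $\mu$ with at most $L$ atoms.

### 2.3 Sparsifying a Mixture

The following upper bounds are direct consequences of known results [10, 13].

**Proposition 1.** *For every mixture $\mu$ and integer $T\ge1$, some mixture $\mu'$ with at most $T$ atoms satisfies*
$$\sup_{x,y}\big|\mathbb E_\mu l(\theta,(x,y))-\mathbb E_{\mu'}l(\theta,(x,y))\big|\le C\sqrt{d/T},$$
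*where $C$ is absolute. If $d\ge2$, the same statement holds with the bound $C_dT^{-(d+1)/(2d)}$.*

In particular, these bounds hold for $\sup_x|h_\mu(x)-h_{\mu'}(x)|$ and for $\Gamma(d,T)$.

## 3 Lower Bounds on the Size of Equilibria

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for the $\ell_p$ norm with any $2\le p\le\infty$ and all integers $2\le d\le L\le e^{cd}$,*
$$c\Big(\frac{\log d}{\log L}\Big)^4\sqrt{\frac dL}\ \le\ \Gamma(d,L)\ \le\ C\sqrt{\frac dL}.$$

**Theorem 2.** *Fix $d\ge2$ and any norm on $\mathbb R^d$. There are $c,C>0$, depending only on $d$ and the norm, such that for every $L\ge1$,*
$$c\,L^{-\frac{d+1}{2d}}\le\Gamma(d,L)\le C\,L^{-\frac{d+1}{2d}}.$$

**Corollary 1.** *(a) For every $A\ge1$ there are $c_A>0$ and $d_A$ such that, for the $\ell_p$ norm with $2\le p\le\infty$, all $d\ge d_A$ and all $d^{-A}\le\delta\le c_A$,*
$$c_A\,d/\delta^2\le L^*(d,\delta)\le C\,d/\delta^2.$$
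*(b) For fixed $d\ge2$ and any fixed norm, $L^*(d,\delta)=\Theta(\delta^{-2d/(d+1)})$ as $\delta\to0$.*

**Remark 1.** The lower bounds apply to every procedure that outputs $L$ linear classifiers. This includes the algorithms of [14], whether they optimize only the weights or the classifiers as well. A method that adds one classifier per round needs at least $L^*(d,\delta)$ rounds in the worst case.

**Remark 2.** The gap is entirely due to the attacker, since $\mathcal V^0_1=\mathcal V^0_{rand}$ [14, Remark 1].

## 4 Building the Hard Distributions

### 4.1 High Dimension

We first work in Euclidean space $\mathbb R^k\times\mathbb R^m$. Let $M=2^r$ and $1\le q\le r$. Split $\{1,\dots,r\}$ into $q$ nonempty blocks of size at most $\lceil r/q\rceil$. For $i\in\{0,1\}^r$, let $c_i\in\{0,1\}^k$ be the concatenation of the one-hot encodings of the $q$ blocks of $i$. Thus $k\le2qM^{1/q}$.

Let $U=\{\pm m^{-1/2}\}^m$. For $\mathbf u=(u_i)\in U^M$ and $R>0$, let $\mathbb P_{\mathbf u,R}$ be uniform on the $2M$ labelled points
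$$\big((Rc_i,\tfrac43yu_i),\,y\big),\qquad i\in\{0,1\}^r,\quad y=\pm1.$$
We draw $\mathbf u$ uniformly at random. Large mixtures have an advantage over a coin even against a slightly larger budget than $1$.

**Proposition 2.** *If $M\ge m$, then for an absolute constant $c>0$,*
$$\mathbb E_{\mathbf u}\sup_{R>0}\Big[\tfrac12-\mathcal V^{1.01}_{rand}(\mathbb P_{\mathbf u,R})\Big]\ge\frac cq\sqrt{\frac mM}.$$

Against small mixtures, we use noisy versions of the attacks in Section 2.1. Fix $L\le M/2$, and set $s=1/100$ and $\eta=L/M$. Let $G,G'$ be independent and uniform in the unit ball of $\mathbb R^m$. Define
$$V(u)=\{\tfrac23(u-u'):u'\in U,\ u\cdot u'\le\tfrac1{16}\},\qquad \bar h_i(v)=\mathbb E\,h_\mu(Rc_i,\ v+sG'+\eta s|v|G),$$
$$g_i(\mu)=\min_{v\in V(u_i)}\big[\bar h_i(v)-\bar h_i(-v)\big],\qquad \Delta_L(\mathbf u)=\sup_{\mu\text{ with}\le L\text{ atoms}}\ \frac1{2M}\sum_ig_i(\mu).$$
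Rescaling $\mathbb R^k$ shows that $\Delta_L$ does not depend on $R$. Since $|v|\le4/3$, the noise has length below $0.02$. By (1), these attacks stay within budget $1$, so $\mathcal V^1_L(\mathbb P_{\mathbf u,R})\ge\frac12-\Delta_L(\mathbf u)$.

**Proposition 3.** *If $k\le m\le M\le e^{m/1024}$ and $L\le M/2$, then for an absolute constant $C$,*
$$\mathbb E_{\mathbf u}\Delta_L(\mathbf u)\le C\Lambda\frac{\sqrt{mL}}M,\qquad\text{where }\Lambda=\log\frac ML+\frac{k\log M}m.$$

Counting the sites with positive gain is not enough here, because a few sites could have a large gain. We show that the expected number of sites with $g_i>t$ is $O(\Lambda\min\{L,m/t^2\})$ unless $t$ is negligible, and then integrate over $t$.

The last step moves the example to $\ell_p$.

**Proposition 4.** *There is an absolute constant $c_0\in(0,1]$ such that, if $k+m\le c_0d$ and $L\le M/2$, then for the $\ell_p$ norm with $2\le p\le\infty$ and all $\mathbf u,R$,*
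$$\Gamma(d,L)\ge\tfrac12-\Delta_L(\mathbf u)-\mathcal V^{1.01}_{rand}(\mathbb P_{\mathbf u,R}).$$
*The last term refers to the Euclidean game on $\mathbb R^{k+m}$.*

### 4.2 Fixed Dimension

Here each site hides a single sign. A sign can be guessed with probability $1/2$, so we make a wrong guess cost more than a right guess earns.

Set $\alpha=\frac{d+1}{2d}$ and $M=n^d$, and let $c_1,\dots,c_M$ enumerate $\{1/n,\dots,1\}^d$. Fix $v_0$ with $\|v_0\|=1$. Choose $c_1>0$ such that $\|x\|\le3c_1$ implies $|x|\le1/4$, where $|\cdot|$ is the Euclidean norm, and set $\varepsilon=c_1/n$. For $\mathbf u\in\{\pm1\}^M$, the distribution $\mathbb P_{\mathbf u}$ gives, for each $i$ and each $y=\pm1$,

- mass $\frac5{14M}$ to $(c_i+\frac32yu_i\varepsilon v_0,\ y)$;
- mass $\frac2{14M}$ to $(c_i,\ y)$.

**Proposition 5.** *For every $\mathbf u$, $\ \frac12-\mathcal V^\varepsilon_{rand}(\mathbb P_{\mathbf u})\ge cM^{-\alpha}$.*

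**Proposition 6.** *If $d\ge2$, $L\le M$ and $\mathbf u$ is uniform, then*
$$\mathbb E_{\mathbf u}\big[\tfrac12-\mathcal V^\varepsilon_L(\mathbb P_{\mathbf u})\big]\le C(L/M)^{1/8}M^{-\alpha}.$$

In these two propositions, the constants depend only on $d$ and the norm.

## 5 Related Work and Discussions

**Randomized ensembles.** Dbouk and Shanbhag [5] bound the risk of a mixture from below in terms of its members' risks. Their bound is at most $1/L$. Gnecco Heredia et al. [8] exhibit a restricted class of tangent halfspaces for which the value is $0$ and each member has risk $1$. In that example, $L$ members achieve risk $1/L$. Our gaps are polynomially larger, and the defender may use every linear classifier. Montasser [15] shows that robust learning can need a number of oracle calls linear in the dual VC dimension. That result concerns constant error, with specially built classes and perturbation sets.

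**Sparse strategies and approximation.** Small-support strategies go back to Althöfer [2], and their connection with the dual VC dimension appears in [16]. Klein and Young [9] prove lower bounds using random matrices. The exponent $(d+1)/(2d)$ is familiar from halfspace discrepancy [1, 13] and from approximation by threshold networks [11, 19]. Those lower bounds concern approximating a prescribed measure or function. Here we must exclude every small mixture of low risk, whatever function it computes. Proposition 5 uses the Radon transform embedding of Mao, Siegel and Xu [12], whose short argument we reproduce.

**Laws of robustness.** The idea that robustly fitting a point costs order $d$ bits is due to earlier work. Gao et al. [7] prove an $\Omega(nd)$ VC dimension bound for robust interpolation of $n$ points, using pairs of balls. The laws of robustness [3, 4, 18] bound the Lipschitz constant of networks that fit random labels. We apply this idea at each scale of the gain, and compare the result with a large mixture of matching advantage. Our other tools, change of measure and chaining, are standard.

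**Scope.** The hard distributions depend on $L$, and their values approach $1/2$ as the gap tends to zero. We do not claim that typical data need mixtures this large. We leave open the factor $(\log L/\log d)^4$ in Theorem 1, the high-dimensional case $p<2$, and sharp bounds for nonlinear classifiers.

## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

[3] S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021.

[4] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

[5] H. Dbouk, N. Shanbhag. On the robustness of randomized ensembles to adversarial perturbations. *ICML*, 2023.

[6] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.

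[7] R. Gao, T. Cai, H. Li, L. Wang, C.-J. Hsieh, J. Lee. Convergence of adversarial training in overparametrized neural networks. *NeurIPS*, 2019.

[8] L. Gnecco Heredia, M. S. Pydi, L. Meunier, B. Negrevergne, Y. Chevaleyre. On the role of randomization in adversarially robust classification. *NeurIPS*, 2023.

[9] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.

[10] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.

[11] Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.

[12] T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

[13] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.

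[14] L. Meunier, M. Scetbon, R. Pinot, J. Atif, Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. arXiv:2102.06905.

[15] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[16] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.

[17] R. Pinot, R. Ettedgui, G. Rizk, Y. Chevaleyre, J. Atif. Randomization matters. How to defend against strong adversarial attacks. *ICML*, 2020.

[18] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.

[19] J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Supplementary material

## A Notations

We write $|\cdot|$ for the Euclidean norm, and logarithms are natural. The constants $c,C>0$ may change from line to line. They are absolute, except in the proofs of Theorem 2 and Propositions 5 and 6, where they may depend on $d$ and the norm.

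We use the standard properties of the sub-Gaussian and sub-exponential norms $\psi_2$ and $\psi_1$ [20, Chapters 2–3]. If $G$ is uniform in the unit ball of $\mathbb R^m$, then $\|G\cdot v\|_{\psi_2}\le C|v|/\sqrt m$. The distribution function $\Psi$ of the first coordinate of $G$ is $C\sqrt m$-Lipschitz, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[1,\infty)$.

## B Useful Lemmas

Let $\mathbf u$ be uniform on a finite set. A *message of cost $K$* is a random variable $Y$ whose conditional laws given $\mathbf u$ are all bounded above by one measure $\nu$ of total mass at most $e^K$. A message with $N$ possible values has cost $\log N$. Costs add when a message is sent in parts, even if the dominating measure for each part depends on the earlier parts.

**Lemma 1 (Change of measure).** *Let $Y$ have cost $K$. Let $X$ be bounded and measurable, with $\mathbb E_{\mathbf u}e^{X(\mathbf u,y)}\le e$ for every fixed $y$. Then $\mathbb EX(\mathbf u,Y)\le K+1$.*

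*Proof.* By Jensen's inequality, $e^{\mathbb EX}\le\mathbb Ee^X\le\int\mathbb E_{\mathbf u}e^{X(\mathbf u,y)}\,d\nu(y)\le e^{K+1}$. ∎

**Lemma 2.** *A mixture with at most $T$ atoms can be written as $\sum_{j=1}^{2T}\lambda_j\delta_{\theta_j}$ with $0\le\lambda_j\le1/T$. In particular, $\sum_j\lambda_j^2\le1/T$.*

*Proof.* Split an atom of weight $\lambda$ into $\lceil\lambda T\rceil$ equal parts. This gives at most $2T$ parts. Pad with zero weights. ∎

**Lemma 3.** *Any $N$ affine functions on $\mathbb R^D$ realize at most $(2N+1)^D$ patterns in $\{-,0,+\}^N$.*

*Proof.* Adding a function splits a cell into three only if its zero set cuts that cell. So the maximum number of patterns satisfies $F(N,D)\le F(N-1,D)+2F(N-1,D-1)$, with $F(0,D)=F(N,0)=1$. The bound follows by induction. ∎

## C Proofs

### C.1 Proof of Proposition 1

The sets $\{\theta:yf_\theta(x)\le0\}$ are closed homogeneous halfspaces of $\mathbb R^{d+1}$. They have VC dimension at most $d+1$ and cut out $O_d(N^d)$ subsets of any $N$ points. We apply two known results.

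- For a measurable class of VC dimension $D$, every probability measure is within $C\sqrt{D/T}$, uniformly on the class, of a measure with at most $T$ atoms [10].
- Suppose a finite set system cuts out at most $C_0N^d$ subsets of any $N$ points, where $d>1$. Then the uniform measure is within $C(d,C_0)\,T^{-(d+1)/(2d)}$, uniformly on the system, of a measure with at most $T$ atoms [13].

The first result gives the first bound. For the second bound, first approximate $\mu$ within $1/T$ by the empirical measure of a large sample. Then apply the second result, treating repeated sample points as distinct. ∎

### C.2 Proof of Theorem 1

The upper bound is Proposition 1. If $c$ is small, then $2\le d\le e^{cd}$ forces $d$ to exceed any prescribed absolute constant. Let $m=\lfloor c_0d/2\rfloor$ and $A=\log L/\log d\ge1$.

Suppose that $M$ and $q$ satisfy the hypotheses of Proposition 3, and that
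$$q\Lambda\le c'\sqrt{M/L} \tag{2}$$
for a small enough absolute constant $c'$. In Proposition 4, take the supremum over $R$ and average over $\mathbf u$. Propositions 2 and 3 then give $\Gamma(d,L)\ge cq^{-1}\sqrt{m/M}$. It remains to choose $M$ and $q$. Let $B$ be a large absolute constant.

*Case $A\le d^{1/5}$.* Take $q=\lceil4A\rceil$, and let $M$ be the power of two in $[Bq^3L,2Bq^3L)$. For large $d$ we have $q\le\log_2M$ and $M\le d^{2A}$. Hence $k\le2q\sqrt d$ and
$$k\log M\le20d^{9/10}\log d\le m/1024.$$
The hypotheses of Proposition 3 hold, and $\Lambda\le1+\log(2Bq^3)$. So (2) holds for large $B$, and $\Gamma(d,L)\ge cA^{-5/2}\sqrt{d/L}$.

*Case $A>d^{1/5}$.* Let $M$ be the power of two in $[BL\log^4L,2BL\log^4L)$. Take $q=\log_2M$, so that $k=2q$. For large $d$ we have $M\le L^2$, and hence $q\le3\log L$. Since $L\le e^{cd}$ with $c$ small, $k\le m$ and $\log M\le m/1024$.

Then $\Lambda\le4\log L$, so (2) holds for large $B$. We obtain $\Gamma(d,L)\ge c(\log L)^{-3}\sqrt{d/L}$. Finally, $\log^3L=A^3\log^3d\le A^4$ for large $d$. ∎

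### C.3 Proofs of Theorem 2 and Corollary 1

The upper bound in Theorem 2 is Proposition 1. For the lower bound, take $n=\lceil(BL)^{1/d}\rceil$ with $B$ large. By Propositions 5 and 6, the gap averaged over $\mathbf u$ is at least $cM^{-\alpha}$. Since $M\le2^dBL$, the theorem follows.

For the corollary, note that $\Gamma(d,L)<\delta$ implies $L^*\le L$, and $\Gamma(d,L)>\delta$ implies $L^*>L$. This gives (b) and the upper bound in (a).

For the lower bound in (a), let $b=c(2A+1)^{-4}$, with $c\le1$ from Theorem 1, and let $L=\lfloor b^2d/(2\delta^2)\rfloor$. If $d^{-A}\le\delta\le b/2$ and $d$ is large, then $d\le L\le d^{2A+1}\le e^{cd}$. Therefore $\Gamma(d,L)\ge b\sqrt{d/L}>\delta$. We may take $c_A=b^2/2$. ∎

### C.4 Proof of Proposition 2

Generate $\mathbf u$ as $u_i=\operatorname{sign}(\gamma_i)/\sqrt m$, where the $\gamma_i$ are independent standard Gaussian vectors in $\mathbb R^m$.

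For $\xi\in\{0,1\}^r$, let $\ell_\xi(c_i)\in\{0,\dots,q\}$ count the blocks on which $\xi$ and $i$ have odd inner product. Because of the one-hot encoding, $\ell_\xi$ extends to a linear form on $\mathbb R^k$. The matrix $H_{\xi i}=(-1)^{\ell_\xi(c_i)}=(-1)^{\xi\cdot i}$ is a Hadamard matrix. Hence the vectors
$$W_\xi=M^{-1/2}\sum_iH_{\xi i}\gamma_i$$
are independent standard Gaussians, and $\sum_\xi H_{\xi i}W_\xi=\sqrt M\gamma_i$.

**The mixture.** Fix a small constant $\kappa>0$ and a realization of the $\gamma_i$. Draw $\xi\in\{0,1\}^r$, $j\in\{0,\dots,q\}$ and $\tau\in[-1,1]$ independently and uniformly. Use the affine classifier
$$f(z,v)=\sqrt R\,\big(\ell_\xi(z)/R-j\big)+(-1)^j\kappa\,W_\xi\cdot v-\tau.$$
Ties have probability zero. Let $\varphi(a)=\max(-1,\min(a,1))$ and $F_i(v)=\sum_\xi\varphi(\kappa H_{\xi i}W_\xi\cdot v)$.

Take $z=Rc_i+z'$ with $|z'|,|v|\le3$, and let $R\to\infty$. If $j\ne\ell_\xi(c_i)$, the sign of $f$ is eventually independent of $(z',v)$. If $j=\ell_\xi(c_i)$, the first term of $f$ tends to zero and $(-1)^j=H_{\xi i}$. So, uniformly in $(z',v)$,
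$$h_\mu(Rc_i+z',v)=\mathrm{const}_i+\frac{F_i(v)}{2(q+1)M}+o(1).$$
Since $F_i$ is odd,
$$\lim_{R\to\infty}\Big[\tfrac12-\mathcal R^{1.01}(\mu)\Big]=\frac1{2(q+1)M^2}\sum_i\ \inf_{|v-\frac43u_i|\le1.01}F_i(v). \tag{3}$$

**The linear term.** Let $\chi(a)=a-\varphi(a)$. Then
$$F_i(v)=\kappa\sqrt M\,\gamma_i\cdot v-E_i(v),\qquad E_i(v)=\sum_\xi\chi(\kappa H_{\xi i}W_\xi\cdot v).$$
We have
$$\mathbb E\inf_{|v-\frac43u_i|\le1.01}\gamma_i\cdot v\ge\Big(\tfrac43\sqrt{2/\pi}-1.01\Big)\sqrt m\ge\frac{\sqrt m}{20}.$$

**The remainder.** The function $\chi$ is odd, is 1-Lipschitz, and vanishes on $[-1,1]$. Therefore $|\chi(a)-\chi(a')|\le|a-a'|\max(|a|,|a'|)$. For $|v|,|v'|\le3$, the increment $E_i(v)-E_i(v')$ is thus a sum of $M$ independent centered variables, each of $\psi_1$ norm at most $C\kappa^2|v-v'|$.

For $j\ge0$, take a net of the ball of radius $3$ with mesh $3\cdot2^{-j}$ and at most $(3\cdot2^j)^m$ points. For $j=0$ use $\{0\}$, where $E_i$ vanishes. Join each point of the $j$-th net to a nearest point of the previous net. By Bernstein's inequality and a union bound, the largest absolute increment along these links has expectation at most $C\kappa^22^{-j}(\sqrt{Mmj}+mj)$. Summing over $j\ge1$ and using $m\le M$ gives
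$$\mathbb E\sup_{|v|\le3}|E_i(v)|\le C\kappa^2\sqrt{mM}.$$
For a small absolute $\kappa$, each infimum in (3) therefore has expectation at least $\kappa\sqrt{mM}/40$. Taking expectations in (3) finishes the proof. ∎

### C.5 Proof of Proposition 3

Take $R=1$. For each $\mathbf u$, choose any mixture $\mu_{\mathbf u}$ with at most $L$ atoms, and write $g_i=g_i(\mu_{\mathbf u})\le1$. It suffices to prove $\mathbb E\sum_ig_i\le C\Lambda\sqrt{mL}$.

Let $C_1$ be a large constant, and set
$$t_0=C_1\eta\sqrt{m/L}=C_1\sqrt{mL}/M\ge1/M.$$
The claim is immediate if $t_0\ge1$. Otherwise fix $t\in[t_0,1]$, and let $T=\min\{L,\lceil C_1m/t^2\rceil\}$. We will show
$$\mathbb E\,\#\{i:g_i>t\}\le C\Lambda T. \tag{4}$$
The set $V=\bigcup_uV(u)$ is symmetric and has at most $3^m$ points. We build a cheap message from which all the values $\bar h_i(v)$, $v\in V$, can be estimated.

**Step 1: sparsification.** There is a mixture $\mu'$ with at most $T$ atoms and $\sup|h_{\mu'}-h_{\mu_{\mathbf u}}|\le t/10$. If $T=L$, take $\mu_{\mathbf u}$ itself. Otherwise apply Proposition 1 in dimension $k+m\le2m$. Write $\mu'$ as in Lemma 2.

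At site $i$, atom $j$ predicts $+1$ exactly when $w_j\cdot v>b_{ji}$, where $b_{ji}$ is an affine function of $c_i$. Only inputs with $|v|\le2$ matter, and we may assume $|w_j|=1$. If $w_j\ne0$, we rescale. If $w_j=0$, we add a small positive constant to all the $b_{ji}$, multiply them by a large constant, and choose any unit vector $w_j$. The predictions for $|v|\le2$ are unchanged.

**Step 2: random directions.** Let $\tilde w_j=w_j+\eta sG_j$, where the $G_j$ are independent copies of $G$. Put
$$S_i(v)=\sum_j\lambda_j\Psi\Big(\frac{\tilde w_j\cdot v-b_{ji}}s\Big).$$
The variables $G\cdot v$ and $|v|\,w_j\cdot G$ have the same law. So, given $\mathbf u$, the mean of $S_i(v)$ is exactly $\bar h_i(v)$ computed for $\mu'$.

The $j$-th summand differs from a constant by at most $C\lambda_j\eta\sqrt m\,|G_j\cdot v|$. The centered sum therefore has $\psi_2$ norm at most $C\eta/\sqrt T$. There are at most $M3^m\le e^{2m}$ pairs $(i,v)$. With conditional probability at least $1/2$, all the deviations from the mean are at most $C\eta\sqrt{m/T}$.

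This last quantity is at most $t/10$ when $C_1$ is large. If $T=L$, this follows from $t\ge t_0$. Otherwise it follows from $T\ge C_1m/t^2$.

**Step 3: rounding.** Replace each $b_{ji}$ by the nearest point of a uniform grid on $[-2,2]$, endpoints included, with ties broken downward. Use $O(\sqrt m/t)$ grid points, enough that each value of $\Psi$ changes by at most $t/10$. Thresholds outside $[-2,2]$ cause no error, because $|\tilde w_j\cdot v|<2-s$.

Also round each $\lambda_j$ down to a multiple of $t/(20T)$. This changes the sum by at most $t/10$. Call the resulting sum $\hat h_i(v)$. For every $\mathbf u$, with probability at least $1/2$,
$$|\hat h_i(v)-\bar h_i(v)|\le0.4\,t\quad\text{for all }i\text{ and all }v\in V, \tag{5}$$
where $\bar h_i$ is computed for $\mu_{\mathbf u}$.

**Step 4: cost.** The message lists three items for each of the $2T$ atoms.

- The direction $\tilde w_j$ is uniform on a ball of radius $\eta s$ inside the centered ball of radius $2$. Its cost is $m\log(2/(\eta s))\le Cm\log(M/L)$.
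- The vector of all $M$ rounded thresholds is determined by the signs of $O(M\sqrt m/t)\le CM^3$ fixed affine functions of the $k+1$ coefficients of $c_i\mapsto b_{ji}$. By Lemma 3, its cost is $Ck\log M$.
- The rounded weight takes at most $21M$ values.

The total cost is $K\le CTm\Lambda$, and the message determines every $\hat h_i$.

**Step 5: decoding.** Say that $u\in U$ *passes* at site $i$ if $\hat h_i(v)>\hat h_i(-v)$ for all $v\in V(u)$. Let $\hat u_i$ be the first passing element in a fixed ordering of $U$, or a fixed default if none passes.

Any two passing elements $u,u'$ satisfy $u\cdot u'>1/16$. Otherwise $v=\frac23(u-u')$ would lie in $V(u)$ and $-v$ in $V(u')$, giving contradictory inequalities. If (5) holds and $g_i>t$, then $u_i$ passes, and so $\hat u_i\cdot u_i>1/16$. With $X=\#\{i:\hat u_i\cdot u_i>1/16\}$, we get
$$\mathbb EX\ge\tfrac12\,\mathbb E\,\#\{i:g_i>t\}.$$
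For a fixed message and uniform $\mathbf u$, the events counted by $X$ are independent. By Hoeffding's inequality, each has probability at most $e^{-m/512}$. Thus
$$\mathbb E_{\mathbf u}e^{mX/1024}\le(1+e^{-m/1024})^M\le e.$$
Lemma 1 gives $\mathbb EX\le1024(K+1)/m$, which proves (4).

**Step 6: integration.** Integrating (4) over $t$ gives
$$\mathbb E\sum_ig_i\le Mt_0+C\Lambda\int_0^\infty\min\{L,m/t^2\}\,dt\le C\Lambda\sqrt{mL}.\qquad∎$$

### C.6 Proof of Proposition 4

We use the following theorem of Figiel, Lindenstrauss and Milman [6]. There is an absolute $c_0>0$ such that, for $1\le p'\le2$ and $D\le c_0d$, some linear map $J:\mathbb R^D\to\mathbb R^d$ satisfies $|z|\le\|Jz\|_{p'}\le1.01|z|$ for all $z$.

Take $D=k+m$, let $p'$ be conjugate to $p$, and let $\Pi=J^\top$. Comparing support functions shows that the unit balls satisfy
$$B_2^D\subseteq\Pi(B_p^d)\subseteq1.01\,B_2^D.$$
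Let $\iota$ be a linear right inverse of $\Pi$. Let $Z$ be a centered Gaussian vector in $\ker\Pi$, with covariance $\sigma^2I$ on that subspace. Define $\mathbb P'$ as the law of $(\iota x+Z,y)$, where $(x,y)\sim\mathbb P_{\mathbf u,R}$ is independent of $Z$. Composing classifiers with $\Pi$ shows that, for $\ell_p$ attacks,
$$\mathcal V^1_{rand}(\mathbb P')\le\mathcal V^{1.01}_{rand}(\mathbb P_{\mathbf u,R}).$$

Now let $\mu$ be a mixture of at most $L$ classifiers on $\mathbb R^d$. The restrictions $z\mapsto f_\theta(\iota z+Z)$ form a mixture $\mu_Z$ of at most $L$ classifiers on $\mathbb R^D$.

Let $\rho_0=\sup_{a\in B_p^d}|a-\iota\Pi a|$. For $\theta=(w,b)$, let $w'$ be the orthogonal projection of $w$ onto $\ker\Pi$. Put
$$\beta(z,Z)=\mu\{\theta:w'\ne0,\ |f_\theta(\iota z+Z)|\le\rho_0|w'|\}.$$
The variable $f_\theta(\iota z+Z)$ is Gaussian with standard deviation $\sigma|w'|$. Hence $\mathbb E_Z\beta(z,Z)\le\rho_0/\sigma$ for every $z$.

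If $|z-x|\le1$, there is $a\in B_p^d$ with $\Pi a=z-x$. The attacked input $\iota x+Z+a$ differs from $\iota z+Z$ by a vector in $\ker\Pi$ of length at most $\rho_0$. Therefore
$$|h_\mu(\iota x+Z+a)-h_{\mu_Z}(z)|\le\beta(z,Z).$$

Given $Z$, apply this at each site to the two noisy attacks that attain the minimum in $g_i(\mu_Z)$. Each labelled point has at most $2^m$ candidate noisy attacks, and their laws do not depend on $Z$. Bound the error of the chosen attack by the sum of the errors of all the candidates. This yields
$$\mathcal R^1(\mu)\ge\tfrac12-\mathbb E_Z\frac1{2M}\sum_ig_i(\mu_Z)-\frac{2^m\rho_0}\sigma\ge\tfrac12-\Delta_L(\mathbf u)-\frac{2^m\rho_0}\sigma.$$
The bound is uniform in $\mu$. Letting $\sigma\to\infty$ proves the proposition. ∎

### C.7 Proof of Proposition 5

Let $B_i^\pm$ and $B_i^0$ be the closed $\varepsilon$-balls of the attack norm centered at $c_i\pm\frac32u_i\varepsilon v_0$ and at $c_i$. They all lie in $\{|x|\le\rho\}$, where $\rho=\sqrt d+1$. In this subsection and the next, the gain at site $i$ is
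$$g_i=\inf_{B_i^+}h_\mu-\sup_{B_i^-}h_\mu-\tfrac25\Big(\sup_{B_i^0}h_\mu-\inf_{B_i^0}h_\mu\Big).$$
By the definition of $\mathbb P_{\mathbf u}$,
$$\mathcal R^\varepsilon(\mu)\ge\frac12-\frac5{14M}\sum_ig_i, \tag{6}$$
with equality if ties have probability zero.

Let $v_0^*$ be a linear form of dual norm $1$ with $v_0^*(v_0)=1$. Fix a smooth function $\phi$, supported in $\{|x|<1/2\}$, that equals $v_0^*$ on $\{|x|\le1/4\}$. Set
$$F(x)=\sum_iu_i\,\phi(n(x-c_i)).$$
The summands have disjoint supports. So $\|F\|_{L^2}\le C$, and the derivatives of order $d+1$ have $L^2$ norm at most $Cn^{d+1}$. Plancherel's identity and the Cauchy–Schwarz inequality give $\int|\xi|^{d+1}|\hat F(\xi)|^2d\xi\le Cn^{d+1}$.

Following [12], Fourier inversion in polar coordinates gives $F(x)=\int_{S^{d-1}}F_\omega(\omega\cdot x)\,d\omega$, with the smooth real functions
$$F_\omega(b)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat F(a\omega)\,|a|^{d-1}e^{\mathrm iab}\,da.$$
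By Cauchy–Schwarz and Plancherel again,
$$S:=\int_{S^{d-1}}\int_{-\rho}^\rho|F_\omega'(b)|\,db\,d\omega\le C\Big(\int|\xi|^{d+1}|\hat F(\xi)|^2d\xi\Big)^{1/2}\le CM^\alpha.$$
For $|x|\le\rho$ we have
$$F(x)=\mathrm{const}+\int_{S^{d-1}}\int_{-\rho}^\rho F'_\omega(b)\,\mathbf 1[\omega\cdot x>b]\,db\,d\omega.$$
In particular, $S>0$.

Draw $(\omega,b)$ with density $|F_\omega'(b)|/S$, and use the classifier $\operatorname{sign}(F_\omega'(b))(\omega\cdot x-b)$. Ties have probability zero, and $h_\mu=\mathrm{const}+F/S$ on $\{|x|\le\rho\}$. On the three balls of site $i$, we have $F(x)=nu_iv_0^*(x-c_i)$. Hence
$$g_i=\frac{n\varepsilon}S\Big(1-\frac45\Big)=\frac{c_1}{5S}.$$
Equality in (6) completes the proof. ∎

### C.8 Proof of Proposition 6

For each $\mathbf u$, choose any mixture $\mu_{\mathbf u}$ with at most $L$ atoms, and let $g_i\le1$ be its gains. By (6), it suffices to prove $\mathbb E\sum_ig_i\le CM^{1-\alpha}(L/M)^{1/8}$.

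Let $t_0=L^{1-\alpha}/M$, and fix $t\in[t_0,1]$. For a large constant $C_1$, set
$$T=\min\{L,\lceil C_1t^{-1/\alpha}\rceil\},\qquad\eta=(T/M)^2.$$
We will show
$$\mathbb E\big[\#\{i:g_i>t\}-2\,\#\{i:g_i<-2t\}\big]\le CT\log(eM/T). \tag{7}$$

**Step 1: test points.** Let $G,G'$ now be independent and uniform in the unit ball of $\mathbb R^{d+1}$, with $\Psi$ defined accordingly. Write $\bar G,\bar G'$ for their first $d$ coordinates. Put
$$\zeta_x=s\bar G'+\eta s\sqrt{1+|x|^2}\,\bar G.$$
Here $s=c_2/n$, with $c_2$ small enough that $\|\zeta_x\|\le\varepsilon/4$ whenever $|x|\le\rho$. Define
$$x_i^\pm=c_i\pm\tfrac34\varepsilon v_0,\qquad D_i=\mathbb E\,h_{\mu_{\mathbf u}}(x_i^++\zeta_{x_i^+})-\mathbb E\,h_{\mu_{\mathbf u}}(x_i^-+\zeta_{x_i^-}).$$
Each noisy test point lies both in $B_i^0$ and in the outer ball on its own side. Therefore
$$g_i\le u_iD_i-\tfrac25|D_i|. \tag{8}$$

**Step 2: the message.** Choose $\mu'$ with at most $T$ atoms and $\sup|h_{\mu'}-h_{\mu_{\mathbf u}}|\le t/40$. As before, take $\mu_{\mathbf u}$ itself if $T=L$, and otherwise use the second bound of Proposition 1. Write $\mu'$ as in Lemma 2.

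Without changing predictions on $\{|x|\le\rho\}$, we may assume $\theta_j\in S^{d-1}\times[-\rho-1,\rho+1]$. Fix an $\eta s$-net of this $d$-dimensional set with $N\le C(\eta s)^{-d}\le CM\eta^{-d}$ points. Order the atoms by the index of a nearest net point. The message has three parts, and all random choices in it are independent.

- The nondecreasing list of net indices takes at most $\binom{N+2T}{2T}$ values.
- The perturbed parameters are $\tilde\theta_j=\theta_j+\eta sG_j$. Each is uniform on a ball of radius $\eta s$, contained in the ball of radius $2\eta s$ around its net point. Each costs $(d+1)\log2$.
- Each weight $\tilde\lambda_j$ is an unbiased random rounding of $\lambda_j$ to an adjacent multiple of $\eta/T$. It takes at most $1/\eta+2$ values.

Using $\binom{N+2T}{2T}\le(e(N+2T)/(2T))^{2T}$, the total cost is $K\le CT\log(eM/T)$.

**Step 3: estimation.** From the message, compute
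$$\hat D_i=\sum_j\tilde\lambda_j\Big[\Psi\big(f_{\tilde\theta_j}(x_i^+)/s\big)-\Psi\big(f_{\tilde\theta_j}(x_i^-)/s\big)\Big].$$
For a unit vector $w$, the variables $G\cdot(x,-1)$ and $\sqrt{1+|x|^2}\,w\cdot\bar G$ have the same law. So, given $\mathbf u$, the mean of $\hat D_i$ is $D_i$ computed for $\mu'$. This is within $t/20$ of $D_i$.

The $j$-th summand vanishes identically unless $|f_{\theta_j}(c_i)|\le C/n$. Some coordinate of $w_j$ has absolute value at least $d^{-1/2}$, so this inequality holds at no more than $Cn^{d-1}=CM^{2-2\alpha}$ sites. Each summand is also within $C\eta/T$ of its value at $(\lambda_j,\theta_j)$. By independence,
$$\sum_i\operatorname{Var}(\hat D_i\mid\mathbf u)\le C\eta^2M^{2-2\alpha}/T.$$
Call site $i$ *bad* if $|\hat D_i-D_i|>t/10$. By Chebyshev's inequality and $t\ge T^{1-\alpha}/M$, the expected number of bad sites is at most
$$\frac{C\eta^2M^{2-2\alpha}}{Tt^2}\le CT(T/M)^{2\alpha}\le CT.$$

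**Step 4: decoding.** Let
$$X_i=\mathbf 1[u_i\hat D_i>1.55t]-2\cdot\mathbf 1[u_i\hat D_i<-1.55t].$$
For a fixed message and uniform $\mathbf u$, the $X_i$ are independent. Each is either zero or uniform on $\{1,-2\}$. Since $(e^{1/4}+e^{-1/2})/2<1$, Lemma 1 gives $\mathbb E\sum_iX_i\le4(K+1)$.

Suppose site $i$ is not bad. If $g_i>t$, then (8) gives $u_iD_i>5t/3$, so $X_i=1$. If $X_i=-2$, then $u_iD_i<-1.45t$, and (8) gives $g_i<-2.03t$. At every site, therefore,
$$\mathbf 1[g_i>t]-2\cdot\mathbf 1[g_i<-2t]\le X_i+3\cdot\mathbf 1[i\text{ is bad}].$$
Summing over $i$ and taking expectations proves (7).

**Step 5: integration.** Every real $g$ satisfies
$$g=\int_0^\infty\big(\mathbf 1[g>t]-2\cdot\mathbf 1[g<-2t]\big)\,dt.$$
For $g=g_i$, the integrand is at most $1$ on $[0,t_0]$ and at most $0$ on $[1,\infty)$. On $[t_0,1]$, use (7) together with $\log(eM/T)\le C(M/T)^{1/8}$. Since $d\ge2$, we have $\alpha\le3/4$ and hence $7/(8\alpha)>1$. We conclude that
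$$\mathbb E\sum_ig_i\le L^{1-\alpha}+CM^{1/8}\int_0^1\min\{L,t^{-1/\alpha}\}^{7/8}dt\le CM^{1/8}L^{7/8-\alpha}\le CM^{1-\alpha}(L/M)^{1/8}.\qquad∎$$
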